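# A short proof of the guarantee for high-probability minimax probability machines

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper we give a short proof of the misclassification guarantee for the high-probability minimax probability machine (Cousins and Shawe-Taylor in Mach Learn 106:863–886, 2017). The existing argument imports separate deviation bounds for the mean and the covariance matrix, and carries them through a squared form of the minimax constraint. We use neither bound. One algebraic identity shows that a single random variable controls the error in the constraint, and one application of McDiarmid's inequality bounds that variable. The proof gives the published constants at the published confidence level, for both classes and all hyperplanes at once, and it extends to kernel feature spaces.

**Keywords** Classification · Minimax program · Moment uncertainty · Bounded differences

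## 1 Introduction

In this paper we consider how to certify the future error of a linear classifier from the empirical means and covariance matrices of two classes. For known moments this was settled by the minimax probability machine (MPM) of Lanckriet et al. (2003), which rests on a Chebyshev inequality of Marshall and Olkin (1960). Shawe-Taylor and Cristianini (2003) bounded the error in the estimated moments and worked out its effect on the MPM guarantee. Cousins and Shawe-Taylor (2017) adapted their analysis and built it into the training problem, obtaining the high-probability MPM (HP-MPM). Their main result, which is Proposition 1 and Corollary 1 of that paper, is the theorem proved here.

Separate confidence regions for the mean and the covariance are also the usual tool in distributionally robust optimisation (Calafiore and El Ghaoui 2006; Delage and Ye 2010; Comden et al. 2021). Coppens and Patrinos (2021, Lemma II.2) control both moments on a single event, as we shall, but they use a matrix Hoeffding inequality and their radius grows with the dimension. Honorio and Jaakkola (2014) simplified the proof of the bound for known moments and gave finite-sample guarantees of PAC-Bayes type. For the HP-MPM guarantee itself, the only earlier argument we know is that of Shawe-Taylor and Cristianini (2003) and Cousins and Shawe-Taylor (2017).

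We keep their general tool, McDiarmid's inequality, and change the quantity to which it is applied. The error in the minimax constraint turns out to be an exact combination of the errors in the first two raw moments of a one-dimensional projection. We bound these two errors together, along the same direction. To our knowledge this identity, and the pairing of the two errors that it suggests, are new in this setting. The remaining ingredients are standard.

Section 2 recalls the MPM and proves the one fact about it that we need. Section 3 reviews the earlier argument and gives the new proof. We treat kernels in Sect. 4 and conclude in Sect. 5.

## 2 Minimax probability machines

Inputs of class $j=0,1$ are drawn from a distribution $\mathcal D_j$ on $\mathbb R^d$ with mean $\bar{\mathbf x}_j$ and covariance matrix $\Sigma_j$. The hyperplane $\mathcal H(\mathbf w,b)$ assigns $\mathbf x$ to class 1 if $\mathbf w^T\mathbf x\ge b$, and to class 0 otherwise. We write $\mathbf x\sim(\bar{\mathbf x},\Sigma)$ to range over all distributions with the given moments, with no restriction on their support. The worst-case misclassification probability of the hyperplane is

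$$
\max\Big\{\sup_{\mathbf x\sim(\bar{\mathbf x}_0,\Sigma_0)}P(\mathbf w^T\mathbf x\ge b),\ \sup_{\mathbf x\sim(\bar{\mathbf x}_1,\Sigma_1)}P(\mathbf w^T\mathbf x< b)\Big\}.\tag{1}
$$

For $\alpha\in[0,1)$ put $\kappa(\alpha)=\sqrt{\alpha/(1-\alpha)}$, so that $\alpha=\kappa^2/(1+\kappa^2)$. We use $\kappa\ge0$ as the parameter. The MPM controls (1) through the following classical inequality, whose usual proof we include.

**Theorem 1** (Cantelli's inequality) *If a real random variable $X$ has mean $\mu$ and standard deviation $\sigma$, and $b>\mu+\kappa\sigma$ with $\kappa\ge 0$, then $P(X<b)\ge\kappa^2/(1+\kappa^2)$.*

*Proof* Put $g=b-\mu>\kappa\sigma\ge0$. By the Cauchy–Schwarz inequality,

$$
g\le\mathbb E\big[(b-X)\mathbf 1_{X<b}\big]\le\sqrt{(g^2+\sigma^2)\,P(X<b)}.
$$

Hence $P(X<b)\ge g^2/(g^2+\sigma^2)\ge\kappa^2/(1+\kappa^2)$. □

What we need from the sample is therefore an upper bound on $\mu+\kappa\sigma$ for $X=\mathbf w^T\mathbf x$. It must hold for all $\mathbf w$ and $\kappa$ together, because the learner chooses them after seeing the data.

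## 3 High-probability MPMs

We first treat one class. Let $\mathbf x_1,\dots,\mathbf x_m$ be independent draws from a distribution $\mathcal D$ with mean $\bar{\mathbf x}$ and covariance matrix $\Sigma$, supported in the ball $\|\mathbf x\|\le R$ with $R>0$. Fix $\delta\in(0,1)$ and put

$$
\hat{\mathbf x}=\frac1m\sum_{i=1}^m\mathbf x_i,\qquad
\hat\Sigma=\frac1m\sum_{i=1}^m(\mathbf x_i-\hat{\mathbf x})(\mathbf x_i-\hat{\mathbf x})^T,\qquad
A=\frac{2R^2}{\sqrt m}\Big(2+\sqrt{2\ln\tfrac2\delta}\Big).\tag{2}
$$

Written out with the results that it cites, the earlier argument has four stages. It proves a concentration bound for $\hat{\mathbf x}$, applies that bound again to the matrices $\mathbf x_i\mathbf x_i^T$, combines the two into a bound on $\|\Sigma-\hat\Sigma\|_F$, and finally perturbs the expression $(b-\mathbf w^T\bar{\mathbf x})^2-\kappa^2\mathbf w^T\Sigma\mathbf w$. Three points are left implicit in Cousins and Shawe-Taylor (2017). The perturbation needs a bound such as $|b|\le R$. The sign of $b-\mathbf w^T\bar{\mathbf x}$ must be recovered from its square. Also, dividing $\delta$ among two moments and two classes gives a larger logarithm than the one in (2).

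The proof below has two steps, and none of these points arises. The only result it quotes is the bounded differences inequality, on which the earlier argument also depends.

**Theorem 2** (McDiarmid 1989) *Let $Z$ be a real measurable function of $m$ independent random variables, and suppose that changing any one argument changes $Z$ by at most $c$. Then for each $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$
Z\le\mathbb EZ+c\sqrt{\tfrac m2\ln\tfrac1\eta}.
$$

**Proposition 1** *With probability at least $1-\delta/2$, the following holds simultaneously for all $\|\mathbf w\|\le1$, $b\in\mathbb R$ and $\kappa\ge0$. If*

$$
b-\mathbf w^T\hat{\mathbf x}\ \ge\ \sqrt{\kappa^2\,\mathbf w^T\hat\Sigma\mathbf w+(2+\kappa^2)A},\tag{3}
$$

*then*

$$
b-\mathbf w^T\bar{\mathbf x}>\kappa\sqrt{\mathbf w^T\Sigma\mathbf w}
\qquad\text{and}\qquad
\inf_{\mathbf x\sim(\bar{\mathbf x},\Sigma)}P(\mathbf w^T\mathbf x<b)\ge\frac{\kappa^2}{1+\kappa^2}.
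$$

This contains Proposition 1 of Cousins and Shawe-Taylor (2017), which is stated for a given hyperplane at confidence $1-\delta$, and whose term $T$ equals $(2+\kappa^2)A$. The event is printed there as $\mathbf w^T\mathbf x\ge b$. This is a misprint for $\mathbf w^T\mathbf x\le b$, as any point mass shows.

*Proof* For a function $f$ of $\mathbf x\sim\mathcal D$, write $\Delta(f)=\mathbb Ef(\mathbf x)-\frac1m\sum_if(\mathbf x_i)$. With $X=\mathbf w^T\mathbf x$, define

$$
Z=\sup_{\|\mathbf w\|\le1}\Big\{|\Delta(X^2)|+2R\,|\Delta(X)|\Big\}.
$$

**Step 1: the conclusion holds whenever $Z<A$.** Let $\mu,\sigma$ be the true mean and standard deviation of $X$, and let $\hat\mu,\hat\sigma$ be the empirical ones. Since $\mu-\hat\mu=\Delta(X)$ and $\sigma^2-\hat\sigma^2=\Delta(X^2)-(\mu+\hat\mu)\Delta(X)$, expanding the square gives

$$
(\mu+\kappa\sigma-\hat\mu)^2-\kappa^2\hat\sigma^2
=\kappa^2\Delta(X^2)+\Big[(1-\kappa^2)\mu+2\kappa\sigma-(1+\kappa^2)\hat\mu\Big]\Delta(X).\tag{4}
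$$

The vector $(1-\kappa^2,2\kappa)$ has length $1+\kappa^2$, the vector $(\mu,\sigma)$ has length $\sqrt{\mathbb EX^2}\le R$, and $|\hat\mu|\le R$. So the bracket is at most $2R(1+\kappa^2)$ in absolute value, and the right side of (4) is at most $(1+\kappa^2)Z$. Therefore

$$
\mu+\kappa\sigma\ \le\ \hat\mu+\sqrt{\kappa^2\hat\sigma^2+(1+\kappa^2)Z}.\tag{5}
$$

If $Z<A$ and (3) holds, the right side of (5) is less than $b$. This is the first conclusion, and Theorem 1 gives the second.

**Step 2: $Z<A$ with probability at least $1-\delta/2$.** Replacing one sample point changes its projection on $\mathbf w$ from some $s\in[-R,R]$ to some $t\in[-R,R]$. As $|s+t|+|s-t|=2\max(|s|,|t|)\le2R$, we have

$$
|s^2-t^2|+2R|s-t|\ \le\ |s-t|\,\big(4R-|s-t|\big)\ \le\ 4R^2 .
$$

Thus $Z$ changes by at most $4R^2/m$. For a bounded vector- or matrix-valued $f$, with the Euclidean or Frobenius norm, independence gives $\mathbb E\|\Delta(f)\|^2=\frac1m\mathbb E\|f-\mathbb Ef\|^2\le\frac1m\mathbb E\|f\|^2$. Since $\|\mathbf x\mathbf x^T\|_F=\|\mathbf x\|^2\le R^2$, it follows that

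$$
\mathbb EZ\ \le\ \mathbb E\|\Delta(\mathbf x\mathbf x^T)\|_F+2R\,\mathbb E\|\Delta(\mathbf x)\|\ \le\ \frac{3R^2}{\sqrt m}.
$$

By Theorem 2, with probability at least $1-\delta/2$,

$$
Z\le\frac{R^2}{\sqrt m}\Big(3+2\sqrt{2\ln\tfrac2\delta}\Big)<A.\qquad\square
$$

The same proof works with $1+\kappa^2$ in place of $2+\kappa^2$ in (3). We keep the published constant.

We now return to two classes, both supported in the ball of radius $R$. For $j=0,1$, define $\hat{\mathbf x}_j$, $\hat\Sigma_j$ and $A_j$ by (2) from $m_j\ge1$ independent draws from $\mathcal D_j$, and put

$$
r_j(\mathbf w,\kappa)=\sqrt{2A_j+\kappa^2\big(\mathbf w^T\hat\Sigma_j\mathbf w+A_j\big)}.
$$

The HP-MPM imposes (3) on class 0 with $(\mathbf w,b)$ and on class 1 with $(-\mathbf w,-b)$. This gives the program

$$
\max_{\mathbf w,\,b,\,\kappa\ge0}\ \kappa\quad\text{s.t.}\quad\|\mathbf w\|\le1,\qquad
\mathbf w^T\hat{\mathbf x}_0+r_0(\mathbf w,\kappa)\ \le\ b\ \le\ \mathbf w^T\hat{\mathbf x}_1-r_1(\mathbf w,\kappa).\tag{6}
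$$

**Corollary 1** (Cousins and Shawe-Taylor 2017) *If $\|\hat{\mathbf x}_1-\hat{\mathbf x}_0\|\le\sqrt{2A_1}+\sqrt{2A_0}$, then no $\kappa>0$ is feasible in (6), and only the trivial error bound $1-\alpha_*=1$ results. Otherwise (6) attains its maximum, with $\kappa_*>0$ and $\mathbf w_*\ne\mathbf 0$. Its solutions are obtained by solving*

$$
\max_{\mathbf w,\,\kappa\ge0}\ \kappa\quad\text{s.t.}\quad\|\mathbf w\|\le1,\qquad
\mathbf w^T(\hat{\mathbf x}_1-\hat{\mathbf x}_0)=r_1(\mathbf w,\kappa)+r_0(\mathbf w,\kappa)\tag{7}
$$

*and taking*

$$
b_*=\mathbf w_*^T\hat{\mathbf x}_1-r_1(\mathbf w_*,\kappa_*)=\mathbf w_*^T\hat{\mathbf x}_0+r_0(\mathbf w_*,\kappa_*).
$$

*With probability at least $1-\delta$ over the two samples, every hyperplane $\mathcal H(\mathbf w_*,b_*)$ so obtained has worst-case misclassification probability (1) at most*

$$
1-\alpha_*=\frac1{1+\kappa_*^2}.
$$

The original statement calls $1-\alpha_*$ the optimal worst-case misclassification probability. It is the best upper bound that the program certifies, and it need not equal (1), which is zero for two separated point masses.

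*Proof* We use the auxiliary function of Cousins and Shawe-Taylor (2017),

$$
h(\mathbf w,\kappa)=\mathbf w^T(\hat{\mathbf x}_1-\hat{\mathbf x}_0)-r_1(\mathbf w,\kappa)-r_0(\mathbf w,\kappa),\qquad\|\mathbf w\|\le1,\ \kappa\ge0.
$$

A feasible $b$ exists in (6) exactly when $h\ge0$. The function $h$ is continuous, it is strictly decreasing in $\kappa$, and

$$
\max_{\|\mathbf w\|\le1}h(\mathbf w,0)=\|\hat{\mathbf x}_1-\hat{\mathbf x}_0\|-\sqrt{2A_1}-\sqrt{2A_0}.
$$

So some $\kappa>0$ is feasible exactly when this number is positive. In that case the set $\{h\ge0\}$ is non-empty, and it is compact because $\kappa\sqrt{A_0}\le\|\hat{\mathbf x}_1-\hat{\mathbf x}_0\|$ on it. Hence the maximum is attained. At any maximiser $h=0$, since otherwise $\kappa$ could be increased. This gives (7) and the value of $b_*$, and it forces $\mathbf w_*\ne\mathbf 0$.

With probability at least $1-\delta$, the conclusion of Proposition 1 holds for both classes. Applying it to class 0 with $(\mathbf w_*,b_*,\kappa_*)$ and to class 1 with $(-\mathbf w_*,-b_*,\kappa_*)$ bounds both terms of (1) by $1/(1+\kappa_*^2)$. □

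## 4 Kernelisation

Let $\phi$ be a measurable feature map into a real separable Hilbert space, with kernel $K$ satisfying $K(\mathbf x,\mathbf x)\le R^2$. The proof of Proposition 1 makes no use of the dimension. It remains valid when $\mathbf x$ is replaced by $\phi(\mathbf x)$, the matrix $\mathbf x\mathbf x^T$ by $\phi(\mathbf x)\otimes\phi(\mathbf x)$, and the Frobenius norm by the Hilbert–Schmidt norm. The supremum defining $Z$ may be taken over a countable dense set, so $Z$ is measurable.

In Corollary 1 the dimension enters only through compactness. As in Lanckriet et al. (2003) and Cousins and Shawe-Taylor (2017), we project $\mathbf w$ onto the span of the mapped training points. This does not increase $\|\mathbf w\|$. It also leaves $h$ unchanged, because $h$ depends on $\mathbf w$ only through its inner products with those points. The maximum is therefore attained in a finite-dimensional ball, and the corollary holds for the kernel HP-MPM with the same constants.

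## 5 Conclusions

In this paper we derived the HP-MPM guarantee from the identity (4) and one application of the bounded differences inequality. The identity bounds $\mu+\kappa\sigma$ directly, so we need no estimate of the covariance error, no restriction on the offset $b$ and no separate argument about signs. The published confidence level follows from measuring both moment errors along the same direction. Their weighted sum has the bounded difference constant $4R^2/m$, which the linear term alone already requires. Each class then costs one event of probability at most $\delta/2$, and this accounts for the term $\ln(2/\delta)$ in the definition of the HP-MPM.

## References

Calafiore, G. C., & El Ghaoui, L. (2006). On distributionally robust chance-constrained linear programs. *Journal of Optimization Theory and Applications*, *130*(1), 1–22.

Comden, J., Zamzam, A. S., & Bernstein, A. (2021). Data-driven moment-based distributionally robust chance-constrained optimization. arXiv:2109.08742.

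Coppens, P., & Patrinos, P. (2021). Data-driven distributionally robust MPC for constrained stochastic systems. arXiv:2103.03006.

Cousins, S., & Shawe-Taylor, J. (2017). High-probability minimax probability machines. *Machine Learning*, *106*, 863–886.

Delage, E., & Ye, Y. (2010). Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, *58*(3), 595–612.

Honorio, J., & Jaakkola, T. (2014). Tight bounds for the expected risk of linear classifiers and PAC-Bayes finite-sample guarantees. In *Proceedings of the 17th international conference on artificial intelligence and statistics* (pp. 384–392).

Lanckriet, G. R. G., El Ghaoui, L., Bhattacharyya, C., & Jordan, M. I. (2003). A robust minimax approach to classification. *Journal of Machine Learning Research*, *3*, 555–582.

Marshall, A. W., & Olkin, I. (1960). Multivariate Chebyshev inequalities. *The Annals of Mathematical Statistics*, *31*(4), 1001–1014.

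McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in combinatorics 1989* (pp. 148–188). Cambridge: Cambridge University Press.

Shawe-Taylor, J., & Cristianini, N. (2003). Estimating the moments of a random vector with applications. In *Proceedings of GRETSI 2003 conference* (pp. 47–52).
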